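# A SIMULTANEOUS SUM RULE IN NORMED SPACES AND THE INCOMPLETENESS OF SUBDIFFERENTIAL CALCULUS

Claude

*Autonomous unpublished manuscript*

## Abstract

For functions that are not regular, the sum and chain rules for Clarke's subgradients are only inclusions. This paper asks whether there are further rules, and whether all of them can be listed.

For addition, a complete answer is obtained. Let $f_1,\dots,f_m$ be extended-real-valued functions on a normed space, finite and lower semicontinuous at a point. Suppose that all but one are directionally Lipschitzian there and that Rockafellar's qualification holds. Then every subgradient of the sum splits as $z_1+\dots+z_m$, where $\sum\lambda_iz_i$ is a subgradient of $\sum\lambda_if_i$ for all non-negative weights at once. Consequently, any deduction of an upper estimate for the subgradients of the sum from upper estimates for other such combinations is valid as soon as it is valid for linear functions.

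When the summands may also be composed with linear mappings, no complete effective calculus exists. The valid inequalities between subderivatives are not recursively enumerable, already for Lipschitzian or piecewise linear functions of two variables.

## 1. Introduction

Let $E$ be a normed space and $f$ an extended-real-valued function on $E$ that is finite at $x$. Denote by $\partial f(x)\subset E^*$ the set of Clarke subgradients of $f$ at $x$, and by $f^\uparrow(x;y)$ the associated subderivative (see §2). Put $D(f)=\{y\mid f^\uparrow(x;y)<\infty\}$.

Rockafellar [11, Theorem 2] proved that

$$(f_1+f_2)^\uparrow(x;y)\le f_1^\uparrow(x;y)+f_2^\uparrow(x;y),\qquad \partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x),\tag{1.1}$$

when $f_2$ is directionally Lipschitzian at $x$ and $D(f_1)$ meets $\operatorname{int}D(f_2)$. Under a similar hypothesis he deduced, for a mapping $F$ with strict derivative $A$, that

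$$(g\circ F)^\uparrow(x;y)\le g^\uparrow(F(x);Ay),\qquad \partial(g\circ F)(x)\subset A^*\partial g(F(x)).\tag{1.2}$$

Later work has weakened the hypotheses [2, 3, 16] and carried the rules over to smaller, non-convex subgradient sets [9, 13]. The conclusions have kept the same form.

For subdifferentially regular functions the inclusions are equalities. For other functions information is lost, and one may ask how much of it further rules could recover. Such rules do exist. For instance, if the functions in (1.1) are lower semicontinuous (l.s.c.) at $x$, we shall see that

$$(2f_1+f_2)^\uparrow(x;2u+v)\le 2(f_1+f_2)^\uparrow(x;u+v)+2f_1^\uparrow(x;u)+f_2^\uparrow(x;-v).\tag{1.3}$$

This is not a formal consequence of (1.1), homogeneity, and the sublinearity of subderivatives.

Our first aim is to find all rules of this kind. For $\lambda\in\mathbf R^m_+$ write $f_\lambda=\sum\lambda_if_i$, omitting the terms with $\lambda_i=0$. We work under the $m$-function form of Rockafellar's hypothesis:

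**(H)** *The functions $f_1,\dots,f_m$ ($m\ge2$) are finite and l.s.c. at $x$, the functions $f_2,\dots,f_m$ are directionally Lipschitzian at $x$, and there exists*
$$\tilde y\in D(f_1)\cap\operatorname{int}D(f_2)\cap\dots\cap\operatorname{int}D(f_m).$$

Under (H), we show in §4 that there is a single weak\*-closed convex set $J\subset(E^*)^m$ such that

$$\partial f_\lambda(x)=\Big\{\sum\lambda_iz_i\ \Big|\ (z_1,\dots,z_m)\in J\Big\}\tag{1.4}$$

for all positive weights. The inclusion $\supset$ holds for all non-negative weights. No regularity is assumed. In particular, an inequality like (1.3), with positive weights on the left and non-negative weights on the right, holds under (H) if and only if it holds for linear functions.

When all the $f_i$ are Lipschitzian, (1.4) is known. It is supplied by the generalized Jacobian of Clarke [4, §2.6], extended to infinite dimensions by Thibault [14] and by Páles and Zeidan [10]. Those constructions start from derivatives of $(f_1,\dots,f_m)$. Under (H) there may be no derivatives to start from, since $f_1$ can be the indicator of a set without interior and the other functions can be discontinuous. Thus (1.4) provides a generalized Jacobian for extended-real-valued functions.

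Our second aim is to show that the calculus cannot be completed when both operations are combined freely. In §5 we construct a computable sequence of inequalities between subderivatives of sums of functions $f_i\circ A$ on $\mathbf R^2$. The $n$th inequality holds for all Lipschitzian functions if a certain machine runs for ever on input $n$. Otherwise it fails for piecewise linear functions. Hence no effectively given system of axioms derives exactly the valid rules.

This differs from results on the cost of testing stationarity for a given function, such as those of Tian and So [15], who also characterize equality in the sum rule for a difference of convex piecewise affine functions. Here it is the general laws that cannot be enumerated.

Two restrictions should be noted. The rules in [11] are stated for locally convex spaces, whereas our proof of (1.4) needs a norm. We also do not treat the weaker qualifications of [2, 3, 16].

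Sections 2 and 3 prepare the proof of (1.4). The last section gives a multiplier rule.

## 2. Subderivatives and limits of difference quotients

The subderivative is defined by

$$f^\uparrow(x;y)=\sup_{\varrho>0}\ \limsup_{(x',\alpha')\to(x,f(x)),\ t\downarrow0}\ \inf_{\|y'-y\|<\varrho}\frac{f(x'+ty')-\alpha'}{t},\tag{2.1}$$

where $(x',\alpha')$ ranges over $\operatorname{epi}f$. It is sublinear in $y$, and

$$\partial f(x)=\{z\in E^*\mid\langle y,z\rangle\le f^\uparrow(x;y)\text{ for all }y\}.$$

For the indicator $\psi_C$ of a set $C\ni x$, $D(\psi_C)$ is the Clarke tangent cone $T_C(x)$, and $\partial\psi_C(x)$ is the normal cone $N_C(x)$. As in [11], a sum containing a term $+\infty$ is $+\infty$.

The function $f$ is *directionally Lipschitzian* at $x$ if there are $\tilde y\in E$, $r>0$, and $b\ge0$ such that

$$f(x'+ty')\le\alpha'+tb\quad\text{whenever }\|y'-\tilde y\|<r,\tag{2.2}$$

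for all $(x',\alpha')\in\operatorname{epi}f$ near $(x,f(x))$ and all small $t>0$. In that case any vector in $\operatorname{int}D(f)$ can serve as $\tilde y$ [12, Theorem 3]. Under (H) we fix $r$ and $b$ so that (2.2) holds for $f_2,\dots,f_m$, and $b>f_1^\uparrow(x;\tilde y)$.

A bound on (2.1) controls $f$ only along directions that approximate $y$. In a limit of difference quotients the control becomes exact. Such a limit may, however, take the value $-\infty$, and then it says nothing about the separate summands. We prevent this by a suitable choice of base points and vertical scales. The device is related to the approximation of horizontal normals to an epigraph (see [13, Chapter 8]), but it requires no completeness.

**PROPOSITION 1.** *Let $f$ be finite and l.s.c. at $x$, and let $f^\uparrow(x;y)>c\in\mathbf R$. Then there exist $\gamma>0$ and sequences $x_\nu\to x$, $t_\nu>0$, $\theta_\nu\in(0,1)$, such that $f(x_\nu)\to f(x)$, $t_\nu/\theta_\nu\to0$, and*

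$$\theta_\nu\,\frac{f(x_\nu+t_\nu u)-f(x_\nu)}{t_\nu}\ \ge\ \theta_\nu c+\gamma-\|u-y\|\quad\textit{whenever }\|u\|\le\nu.\tag{2.3}$$

*Proof.* By (2.1), for some $\gamma>0$ there are points $(x',\alpha')\in\operatorname{epi}f$ arbitrarily near $(x,f(x))$, and arbitrarily small $s>0$, with

$$f(x'+sy')>\alpha'+s(c+4\gamma)\quad\text{whenever }\|y'-y\|\le4\gamma.$$

Let $\omega(\beta)=\gamma s\log(1+e^{\beta/(\gamma s)})$, extended by continuity to $[-\infty,\infty]$. Then $\omega(\beta)\ge\max\{\beta,0\}$ and $\omega(0)\le\gamma s$. Moreover, $\omega'$ is increasing with values in $(0,1)$, and $\omega''$ is bounded. For $0\le\sigma\le s$ put

$$G(\sigma)=\inf_{a\in E}\big\{\|a-x'-\sigma y\|+\omega(f(a)-\alpha'-\sigma c)\big\}.$$

We have $G(0)\le\gamma s$, $G(s)\ge4\gamma s$, and $0\le G\le s(\|y\|+|c|+\gamma)$.

Divide $[0,s]$ into $N$ intervals of length $t=s/N$. On one of them, $[\sigma,\sigma+t]$ say, $G$ increases by at least $3\gamma t$. Choose $a$ attaining the infimum $G(\sigma)$ to within $\gamma t$, and put

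$$\beta=f(a)-\alpha'-\sigma c,\qquad\theta=\omega'(\beta).$$

Both $\|a-x'\|$ and $\beta$ are bounded above by a fixed multiple of $s$. Since $f$ is l.s.c. at $x$, we can therefore choose $x',\alpha',s$ so that, whatever $N$ may be, $(a,f(a))$ is within $1/\nu$ of $(x,f(x))$ and $\beta\ge-1$. Then $\theta\ge\omega'(-1)$, a positive bound independent of $N$.

Let $\|u\|\le\nu$ and $q=[f(a+tu)-f(a)]/t$. Using $a+tu$ as a competitor for $G(\sigma+t)$, we get

$$\omega(\beta+t(q-c))\ge\omega(\beta)+t(2\gamma-\|u-y\|).$$

On the other hand, with $\kappa=(\gamma-\|u-y\|)/\theta$, Taylor's formula gives

$$\omega(\beta+t\kappa)=\omega(\beta)+t(\gamma-\|u-y\|)+O(t^2)$$

as $N\to\infty$, uniformly in $u$. For large $N$ it follows that $q-c\ge\kappa$ and $t/\theta<1/\nu$. Take $(x_\nu,t_\nu,\theta_\nu)=(a,t,\theta)$. ∎

**PROPOSITION 2.** *Assume* (H), *let $f=f_1+\dots+f_m$, and let $f^\uparrow(x;y)>c\in\mathbf R$. Then there exist $\theta\in[0,1]$ and l.s.c. functions $\varphi_i:E\to(-\infty,\infty]$ with $\varphi_i(0)\le0$, such that the following hold for all $u\in E$ and $s>0$:*

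(a) *$\varphi_1(u+s\tilde y)\le\varphi_1(u)+sb$, and $\varphi_i(u+sv)\le\varphi_i(u)+sb$ if $i\ge2$ and $\|v-\tilde y\|<r$;*

(b) *the function $\varphi_\lambda=\sum\lambda_i\varphi_i$ satisfies $\varphi_\lambda(u+sv)\le\varphi_\lambda(u)+s\theta\beta$ whenever $\lambda\in\mathbf R^m_+$ and $f_\lambda^\uparrow(x;v)<\beta\in\mathbf R$;*

(c) *$\varphi_1(y)+\dots+\varphi_m(y)>\theta c$.*

*Proof.* Take the sequences of Proposition 1. Each $f_i$ is l.s.c. at $x$ and $f(x_\nu)\to f(x)$, so $f_i(x_\nu)\to f_i(x)$ for every $i$. Fix a free ultrafilter on the indices $\nu$. Limits in $\nu$ are taken along it, and 'most $\nu$' means a set belonging to it. Put $\theta=\lim\theta_\nu$ and

$$\Delta_\lambda^\nu(u)=\theta_\nu\frac{f_\lambda(x_\nu+t_\nu u)-f_\lambda(x_\nu)}{t_\nu},\qquad \Phi_\lambda(u)=\sup_{\varrho>0}\lim_\nu\inf_{\|u'-u\|<\varrho}\Delta^\nu_\lambda(u').$$

The function $\Phi_\lambda$ is l.s.c., and $\Phi_\lambda(0)\le0$. When $\lambda$ is the $i$th unit vector, write $\Delta^\nu_i$ and $\varphi_i$ for these functions, and put

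$$\bar\varphi_i(u)=\inf_{\varrho>0}\lim_\nu\sup_{\|u'-u\|<\varrho}\Delta^\nu_i(u')\ \ge\ \varphi_i(u).$$

We first prove (b) with $\Phi_\lambda$ in place of $\varphi_\lambda$. Let $\Phi_\lambda(u)<a\in\mathbf R$ and $\varrho>0$. For most $\nu$ there exists $u_\nu$ within $\varrho$ of $u$ with $\Delta_\lambda^\nu(u_\nu)<a$. The points

$$\big(x_\nu+t_\nu u_\nu,\ f_\lambda(x_\nu)+at_\nu/\theta_\nu\big)\tag{2.4}$$

lie in $\operatorname{epi}f_\lambda$ and tend to $(x,f_\lambda(x))$. Apply (2.1) at these points with step $st_\nu$. For most $\nu$ we obtain $v_\nu$ within $\varrho$ of $v$ such that $\Delta^\nu_\lambda(u_\nu+sv_\nu)\le a+s\theta_\nu\beta$. Hence $\Phi_\lambda(u+sv)\le a+s\theta\beta$, as required. The first part of (a) is a special case.

If (2.2) is applied at the points (2.4) instead, the estimate holds throughout a ball about $u+sv$. Thus

$$\bar\varphi_i(u+sv)\le\varphi_i(u)+sb\qquad(i\ge2,\ \|v-\tilde y\|<r),\tag{2.5}$$

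which gives the rest of (a).

It remains to identify $\Phi_\lambda$ with $\varphi_\lambda$. From the definitions,

$$\Phi_\lambda\le\lambda_1\varphi_1+\sum_{i\ge2}\lambda_i\bar\varphi_i.\tag{2.6}$$

From (2.3),

$$\Phi_{(1,\dots,1)}(u)\ge\theta c+\gamma-\|u-y\|\quad\text{for all }u.\tag{2.7}$$

Suppose $\varphi_1(u)=-\infty$. Then $\varphi_1(u+s\tilde y)=-\infty$, while (2.5), applied at the origin, gives $\bar\varphi_i(u+s\tilde y)\le sb$ for $i\ge2$ and large $s$. This contradicts (2.6) and (2.7).

Suppose next that $\varphi_j(u)=-\infty$ for some $j\ge2$. Then $\bar\varphi_j(s\tilde y)=-\infty$ for large $s$ by (2.5), while $\varphi_1$ and all the $\bar\varphi_i$ with $i\ge2$ are at most $sb$ at $s\tilde y$. The same contradiction results.

Thus no $\varphi_i$ takes the value $-\infty$, and therefore $\Phi_\lambda\ge\varphi_\lambda$. Conversely, (a), (2.5), and (2.6) give

$$\Phi_\lambda(u+s\tilde y)\le\varphi_\lambda(u)+sb\sum\lambda_i.$$

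Letting $s\downarrow0$, we obtain $\Phi_\lambda\le\varphi_\lambda$ by lower semicontinuity. This proves (b), and (c) follows from (2.7). ∎

## 3. Monotonicity in several directions

The next result combines estimates for different sums in different directions. For smooth functions one would simply add the inequalities for the derivatives. In general, finite values can be handled by averaging, but infinite values need a separate argument.

**PROPOSITION 3.** *Let $\varphi_i:E\to(-\infty,\infty]$ be l.s.c. functions with $\varphi_i(0)\le0$ that satisfy condition* (a) *of Proposition* 2. *For $k=1,\dots,p$, let $\lambda^k\in\mathbf R^m_+$, $y_k\in E$, and $d_k\in\mathbf R$ satisfy*

$$\varphi_{\lambda^k}(u+sy_k)\le\varphi_{\lambda^k}(u)+sd_k\qquad(u\in E,\ s>0).\tag{3.1}$$

*Suppose that*

$$y=\sum_k\lambda_i^ky_k\quad\textit{for every }i=1,\dots,m.\tag{3.2}$$

*Then $\varphi=\varphi_1+\dots+\varphi_m$ satisfies $\varphi(y)\le\sum_kd_k$.*

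*Proof.* If $\lambda^k=0$, then $d_k\ge0$ and the index $k$ can be discarded. We restrict everything to the finite-dimensional space $S$ spanned by $\tilde y$ and the $y_k$, and give $S$ a Euclidean structure.

Let $K=\{k\mid\lambda_1^k>0\}$. Let $\Gamma$ be the convex cone generated by $\tilde y$ and the $y_k$ with $k\in K$, and let $L$ be its span. By (3.2), $y\in\Gamma$, $y+\tilde y\in\operatorname{ri}\Gamma$, and

$$v_i:=\sum_{k\notin K}\lambda_i^ky_k=y-\sum_{k\in K}\lambda^k_iy_k\ \in\ L.\tag{3.3}$$

*Step 1: $\varphi(sy+\varepsilon\tilde y)<\infty$ for all $s\ge0$ and $\varepsilon>0$.*

This follows from (a) if $y=0$, so assume $y\ne0$. Define

$$h_i(u)=\inf\{s\ge0\mid\varphi_i(u+s\tilde y)<\infty\}.$$

By (a), the set in braces is empty or a half-line, and $h_2,\dots,h_m$ are finite and Lipschitzian on $S$. Put

$$h=\max_ih_i,\qquad g=\max_{i\ge2}h_i,\qquad H_k=\max\{h_i\mid\lambda_i^k>0\}.$$

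By (3.1), $H_k$ is non-increasing in the direction $y_k$. We have $h(0)=0$, and we must show that $h(sy)=0$.

For $k\in K$ we have $h_1(u+sy_k)\le H_k(u)\le h(u)$. Since $g$ is Lipschitzian, it follows that $h(u+sy_k)\le h(u)+Cs$. (The letter $C$ denotes various constants.) Also $h$ is non-increasing in the direction $\tilde y$. Hence $h(u)\le C|u|$ on the polyhedral cone $\Gamma$.

For functions restricted to $\operatorname{ri}\Gamma$, let an asterisk denote the upper semicontinuous envelope. This operation commutes with finite maxima. It also preserves the last bound and, for $k\in K$, the monotonicity of $H_k$. We claim that

$$h^*(a+ty)\le h^*(a)\qquad(a\in\operatorname{ri}\Gamma,\ t>0).\tag{3.4}$$

Suppose instead that $h^*(a+ty)>h^*(a)+\eta t$ with $\eta>0$. Consider the cylinder of points $a+sy+v$, where $0\le s\le2t$, $v\in L\cap y^\perp$, and $|v|\le\varrho$. For small $\varrho$ it lies in $\operatorname{ri}\Gamma$. On it put

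$$\zeta=\eta s+N|v|^2+N\max\{s-t,0\}^2.$$

For large $N$, the maximum of $h^*-\zeta$ is attained at a relatively interior point $u$, and $D\zeta(u)y\ge\eta$. After adding $|\cdot-u|^2$ to $\zeta$, we may suppose that the maximum is strict.

We use the following observation. Suppose that $\chi-\xi$ has a local maximum at $u$, with $\xi$ differentiable. Suppose also that some function $H\le\chi$ is non-increasing in the direction $y_k$ and has $H(u)=\chi(u)$. Then

$$D\xi(u)y_k\le0,\tag{3.5}$$

because $\xi(u-sy_k)-\xi(u)\ge H(u-sy_k)-H(u)\ge0$ for small $s>0$.

If $h^*(u)=h_1^*(u)$, then (3.5), applied in $L$ with $H=H_k^*$, gives $D\zeta(u)y_k\le0$ for all $k\in K$. By (3.2) with $i=1$ we get $D\zeta(u)y\le0$, a contradiction.

Otherwise $h^*(u)=g(u)$, and $g-\zeta$ has a strict local maximum at $u$ relative to $L$. Extend $\zeta$ so that it is constant along $L^\perp$. By the usual penalty argument (cf. [5]), the continuous functions

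$$g-\zeta-j\operatorname{dist}(\cdot,L)^2,\qquad j\to\infty,$$

have local maxima in $S$ at points $u_j\to u$. Along a subsequence, one index $i\ge2$ satisfies $h_i(u_j)=g(u_j)$.

Apply (3.5) at $u_j$ to every $k\notin K$ with $\lambda_i^k>0$, multiply by $\lambda_i^k$, and add. The penalty has derivative zero in the direction $v_i\in L$, so the result is $D\zeta(u_j)v_i\le0$. In the limit, $D\zeta(u)v_i\le0$ and $h_i(u)=h^*(u)$.

This last equality and (3.5) give $D\zeta(u)y_k\le0$ for every $k\in K$ with $\lambda^k_i>0$. By (3.3) we again have $D\zeta(u)y\le0$. This contradiction proves (3.4).

Now take $a=\delta(y+\tilde y)$ and $t=s-\delta$, where $0<\delta<s$. Then

$$h(sy)\le h(sy+\delta\tilde y)+\delta\le h^*(a)+\delta\le C\delta.$$

Hence $h(sy)=0$.

*Step 2: averaging.*

Let $i\ge2$. The function $s\mapsto\varphi_i(u+s\tilde y)-sb$ is non-increasing. If it is finite and continuous at $s=0$, then $\varphi_i$ is continuous at $u$, since $\varphi_i$ is l.s.c. and

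$$\varphi_i(u')\le\varphi_i(u-s\tilde y)+sb\quad\text{when }\|u'-u\|<rs.$$

Two consequences will be used. First, for all but countably many $\varepsilon>0$, the functions $\varphi_2,\dots,\varphi_m$ are continuous at $\varepsilon\tilde y$. Second, by Fubini's theorem and because $\tilde y\in L$, they are continuous as functions on $S$ at almost every point of $L$ near which they are bounded.

Fix such an $\varepsilon$, and put $u_s=\varepsilon\tilde y+sy$ for $0\le s\le1$. By Step 1, condition (a), and lower semicontinuity, $\varphi_2,\dots,\varphi_m$ are bounded on an open neighbourhood $U$ of this segment in $S$. Let

$$P_\delta=\Big\{\tau_0\tilde y+\sum_{k\in K}\tau_ky_k\ \Big|\ 0\le\tau_0,\tau_k\le\delta\Big\},$$

with $\delta$ so small that $u_s+P_\delta\subset U$ for all $s$. Any point of $u_s+P_\delta$ is reached from $u_s$ by one step along each generator. Applying (a) or (3.1) at each step, and solving for $\varphi_1$, we find that

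$$\varphi_1\le\varphi_1(u_s)+C\delta+C\sum_{i\ge2}\operatorname{osc}(\varphi_i;u_s+P_\delta)\quad\text{on }u_s+P_\delta,\tag{3.6}$$

with $C$ independent of $\delta$. In particular, $\varphi_1$ is bounded on each of these sets.

Take a smooth probability density $\rho$ on $L$ with compact support in $\operatorname{ri}P_\delta$. The functions

$$G_i(u)=\int_L\varphi_i(u+v)\rho(v)\,dv$$

are smooth on a neighbourhood of the segment in $L$. By (3.1),

$$\sum_i\lambda_i^k\,DG_i(u_s)y_k\le d_k\qquad(k\in K).\tag{3.7}$$

For $k\notin K$ the direction $y_k$ need not lie in $L$, but then $\varphi_1$ does not occur in (3.1). For $i\ge2$, let $\varphi_i^\eta$ be a mollification of $\varphi_i$ in $S$ with small radius $\eta$. Mollify (3.1), differentiate, and sum over $k\notin K$. This gives

$$\sum_{i\ge2}D\varphi_i^\eta(u)v_i\le\sum_{k\notin K}d_k\qquad(u\in u_s+P_\delta).$$

Integrate this over $L$ against $\rho(\cdot-u_s)$. Since $v_i\in L$, the derivatives can be transferred to $\rho$. As $\eta\downarrow0$, we have $\varphi_i^\eta\to\varphi_i$ boundedly and almost everywhere on $u_s+P_\delta$. Therefore

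$$\sum_{i\ge2}DG_i(u_s)v_i\le\sum_{k\notin K}d_k.\tag{3.8}$$

Adding (3.7) and (3.8) and using (3.3), we obtain $\sum_iDG_i(u_s)y\le\sum_kd_k$. Integration in $s$ yields

$$\int_L\varphi(u_1+v)\rho(v)\,dv\le\int_L\varphi(u_0+v)\rho(v)\,dv+\sum_kd_k.$$

Let $\delta\downarrow0$. On the left use lower semicontinuity. On the right use (3.6) and the continuity of $\varphi_2,\dots,\varphi_m$ at $u_0$. The result is

$$\varphi(y+\varepsilon\tilde y)\le\varphi(\varepsilon\tilde y)+\sum_kd_k\le mb\varepsilon+\sum_kd_k.$$

Finally let $\varepsilon\downarrow0$, using lower semicontinuity once more. ∎

## 4. Sums of functions

We can now prove the rule for addition, first for subderivatives and then for subgradients. The notation $\mu>0$ means that every component of $\mu$ is positive.

**THEOREM 1.** *Let $E$ be normed and assume* (H). *Let $\mu>0$, let $\lambda^1,\dots,\lambda^p\in\mathbf R^m_+$, and suppose that*

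$$\mu_iy=\sum_k\lambda_i^ky_k\quad\textit{for }i=1,\dots,m.\tag{4.1}$$

*Then*

$$f_\mu^\uparrow(x;y)\le\sum_kf_{\lambda^k}^\uparrow(x;y_k).\tag{4.2}$$

*Proof.* Replacing $f_i$ by $\mu_if_i$, we may assume that $\mu=(1,\dots,1)$. If (4.2) fails, there are real numbers $c_k>f^\uparrow_{\lambda^k}(x;y_k)$ whose sum $c$ is less than $f_\mu^\uparrow(x;y)$. The functions given by Proposition 2 satisfy the hypotheses of Proposition 3 with $d_k=\theta c_k$. Hence $\sum\varphi_i(y)\le\theta c$, contrary to Proposition 2(c). ∎

The inequality in (1.1) and the inequality (1.3) are both instances of (4.2).

**THEOREM 2.** *Let $E$ be normed and assume* (H). *Let $J$ be the weak\*-closed convex set of all $(z_1,\dots,z_m)\in(E^*)^m$ such that*

$$\sum\lambda_iz_i\in\partial f_\lambda(x)\quad\textit{for every }\lambda\in\mathbf R^m_+.\tag{4.3}$$

*Then, for every $\mu>0$,*

$$\partial f_\mu(x)=\Big\{\sum\mu_iz_i\ \Big|\ (z_1,\dots,z_m)\in J\Big\}.\tag{4.4}$$

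*Proof.* Again we may take $\mu=(1,\dots,1)$. Only the inclusion $\subset$ needs proof, so let $z\in\partial f_\mu(x)$.

Let $M\subset E^m\times\mathbf R$ be the convex cone of finite sums of elements

$$(\lambda_1y,\dots,\lambda_my,c),\qquad\lambda\in\mathbf R^m_+,\quad c\ge f^\uparrow_\lambda(x;y).\tag{4.5}$$

Define a convex function on $E^{m-1}$ by

$$Q(u_2,\dots,u_m)=\inf\{c-\langle y,z\rangle\mid(y,y+u_2,\dots,y+u_m,c)\in M\}.$$

If $(y,\dots,y,c)\in M$, then Theorem 1 gives $c\ge f_\mu^\uparrow(x;y)\ge\langle y,z\rangle$. Thus $Q(0)=0$. Taking $y=\tilde y$ and $c=mb$, we see from (2.2) that $Q$ is bounded above on the set where all $\|u_i\|<r$. Hence $Q$ is continuous at $0$ and has a subgradient $(z_2,\dots,z_m)$ there.

Put $z_1=z-z_2-\dots-z_m$. The subgradient inequality says that $\sum\langle w_i,z_i\rangle\le c$ for every $(w_1,\dots,w_m,c)\in M$. Applied to the elements (4.5), this is (4.3). ∎

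The first corollary states in what sense the calculus of upper estimates for sums is now complete.

**COROLLARY 1.** *Let $\mu>0$ and $\Lambda\subset\mathbf R^m_+$, and let $B$ and $B_\lambda$ ($\lambda\in\Lambda$) be arbitrary subsets of $E^*$. The implication*

$$\partial f_\lambda(x)\subset B_\lambda\ \textit{ for all }\lambda\in\Lambda\quad\Longrightarrow\quad\partial f_\mu(x)\subset B$$

*holds for all functions satisfying* (H) *if and only if it holds for continuous linear functions. Likewise, an inequality of the form* (4.2) *holds for all functions satisfying* (H) *if and only if* (4.1) *holds.*

*Proof.* Continuous linear functions satisfy (H). Conversely, suppose that the $f_i$ satisfy (H) and the premise, and let $z\in\partial f_\mu(x)$. Theorem 2 gives linear functions $z_i$ that also satisfy the premise and have $z=\sum\mu_iz_i$. Hence $z\in B$.

For linear functions, (4.2) is a linear inequality in $(z_1,\dots,z_m)$. It holds identically only if (4.1) does. Theorem 1 gives the converse. ∎

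**COROLLARY 2.** *Assume* (H), *and suppose that $f_i$ is Lipschitzian near $x$ for $i\in I$. Then Theorem* 2 *remains true when the weights $\lambda_i$ and $\mu_i$ with $i\in I$ range over all of $\mathbf R$.*

*Proof.* Adjoin the functions $-f_i$, $i\in I$. The components corresponding to $f_i$ and $-f_i$ have sum zero by (4.3), and every real number is a difference of positive ones. ∎

For Lipschitzian functions on $\mathbf R^n$, this representation is the only constraint on the compact convex sets $\partial f_\lambda(x)$. Indeed, B ⁠artl and Fabian [1] have shown that every non-empty compact convex set of matrices is a generalized Jacobian.

**COROLLARY 3.** *Let $C_1,\dots,C_m$ be sets containing $x$ whose indicators satisfy* (H). *Write $C_I=\bigcap_{i\in I}C_i$ for $I\subset\{1,\dots,m\}$. Then*

$$N_{C_1\cap\dots\cap C_m}(x)=\sum_{i=1}^m\ \bigcap_{I\ni i}N_{C_I}(x).$$

*Proof.* Split a normal vector as in Theorem 2. For $i\in I$, use the weights $1$ at $i$, $\varepsilon$ at the other indices of $I$, and $0$ elsewhere. Letting $\varepsilon\downarrow0$ gives $z_i\in N_{C_I}(x)$. Conversely, each summand on the right lies in the convex cone on the left. ∎

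The chain rule has a simultaneous form too, provided that all the functions are composed with the same mapping.

**COROLLARY 4.** *Let $F:E\to E_1$ be a mapping between normed spaces with strict derivative $A$ at $x$. Let $g_1,\dots,g_m$ be finite, l.s.c., and directionally Lipschitzian at $u=F(x)$, and suppose that the range of $A$ meets $\bigcap_i\operatorname{int}D(g_i)$. Then every $z\in\partial((g_1+\dots+g_m)\circ F)(x)$ has the form $A^*(w_1+\dots+w_m)$, where*

$$\sum\lambda_iw_i\in\partial g_\lambda(u),\qquad A^*\sum\lambda_iw_i\in\partial(g_\lambda\circ F)(x)\qquad\textit{for all }\lambda\in\mathbf R^m_+.$$

*Proof.* Let $G$ be the graph of $F$, and regard the $g_i$ as functions on $E\times E_1$. It is shown in the proof of [11, Theorem 3] that $T_G(x,u)$ is the graph of $A$, and that

$$\partial(\psi_G+g_\lambda)(x,u)=\{(z',w')\mid z'+A^*w'\in\partial(g_\lambda\circ F)(x)\}.$$

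Thus $\psi_G,g_1,\dots,g_m$ satisfy (H). Theorem 2 splits $(z,0)$ as $(z',w')+\sum(0,w_i)$, with $z'+A^*w'=0$. The assertions are (4.3) for the weights $(0,\lambda)$ and $(1,\lambda)$. ∎

We finally check that Theorem 1 goes beyond the earlier rules. For two Lipschitzian functions, those rules say that $h(\lambda,y)=f_\lambda^\uparrow(x;y)$ is sublinear in each variable and that $h(-\lambda,y)=h(\lambda,-y)$. Such functions $h$ are the support functions of the fans of Ioffe [6]. It is known that a fan need not arise from a set of linear mappings. The following example exhibits this for (1.3).

**PROPOSITION 4.** *There is a function $h$ on $\mathbf R^2\times\mathbf R^2$ that is a seminorm in each variable and violates* (1.3).

*Proof.* For $y=(\xi,\eta)$ put

$$h(\lambda,y)=\min_{t\in\mathbf R}\big\{|\lambda_1-t|\,|\eta|+|\lambda_2-t|\,|\xi|+|t|\,|\xi-\eta|\big\}.$$

This is a seminorm in $\lambda$. Each of the numbers $|\eta|,|\xi|,|\xi-\eta|$ is at most the sum of the other two. The minimum is therefore attained at the median of $\lambda_1,\lambda_2,0$, which does not depend on $y$. Hence $h$ is a seminorm in $y$ as well.

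For $u=(1,0)$ and $v=(0,1)$, the three terms on the right of (1.3) vanish, while the left side equals $2$. ∎

## 5. Composition with linear mappings

We now allow one function to occur in a sum under several different substitutions. Let $f_1,f_2,\dots$ be symbols for functions on $\mathbf R^2$. A *term* is a rational linear combination of expressions $f_i\circ A$, where $A$ is a rational matrix. A *rule* is an inequality

$$\tau^\uparrow(0;y)\le\sum_k\sigma_k^\uparrow(0;y_k),\tag{5.1}$$

with terms $\tau,\sigma_k$ and rational vectors $y,y_k$. The rule is *valid* for a class of functions if it holds whenever the symbols are replaced by members of the class.

The inequalities in (1.1), (1.3), and (for rational linear $F$) (1.2) give rules of this kind. So does every rational instance of (4.2).

The idea of encoding computations by translation-invariant conditions on $\mathbf Z^2$ is familiar from tiling problems; see [7] for an additive version. Here the encoding must fit into a single inequality, without hypotheses or constant terms.

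**THEOREM 3.** *There are a recursively enumerable, non-recursive set $W\subset\mathbf N$ and a computable sequence of rules $R_n$ with the following properties. The rules involve a fixed finite number of symbols, integer coefficients, and invertible diagonal matrices, and*

(a) *if $n\notin W$, then $R_n$ is valid for all functions that are Lipschitzian near $0$;*

(b) *if $n\in W$, then $R_n$ fails for some piecewise linear functions.*

*Proof.* A two-counter machine has finitely many states, among them an initial state $s_0$ and a halting state. A configuration is a pair $(s,c)$, consisting of a state and a vector $c\in\mathbf N^2$. Let $\pi(c)\in\{0,1\}^2$ record which components of $c$ are positive.

For each non-halting state $s$ and each $\pi\in\{0,1\}^2$, the machine prescribes a new state $s^+(s,\pi)$ and a move $d(s,\pi)\in\{0,\pm e_1,\pm e_2\}$. It never decreases a zero counter. By Minsky's theorem [8, Chapter 14], the machine can be chosen so that the set $W$ of those $n$ for which it halts from $(s_0,ne_1)$ is not recursive.

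For $c\in\mathbf Z^2$ let

$$A_c=\operatorname{diag}(1,\,2^{c_1}3^{c_2}),\qquad y=(1,0).$$

Introduce a symbol $q_s$ for each state, a symbol $p_\pi$ for each $\pi$, and one further symbol $w$. Let $\sigma_1,\dots,\sigma_r$ be the terms

$$p_{\pi\vee e_j}\circ A_{e_j}-p_\pi\qquad(\text{all }\pi;\ j=1,2),\tag{5.2}$$

$$2q_s-q_{s^+(s,\pi)}\circ A_{d(s,\pi)}-p_\pi\qquad(\text{all }\pi;\ s\text{ non-halting}),\tag{5.3}$$

where $\vee$ is the componentwise maximum. Put

$$\tau_n=q_{s_0}\circ A_{ne_1}-p_{(0,0)},\qquad \rho_n=\tau_n-(n+2)\sum_k\sigma_k+w\circ A_{e_1}-w.$$

The rule $R_n$ is

$$\tau_n^\uparrow(0;y)\le\rho_n^\uparrow(0;y)+(n+2)\sum_k\sigma_k^\uparrow(0;y).\tag{5.4}$$

A *pattern* assigns to each symbol a bounded real function on $\mathbf Z^2$. Reading $f\circ A_d$ as the translate $c\mapsto f(c+d)$, we can regard every term above as a bounded function on $\mathbf Z^2$ as well.

*Proof of* (a). Let $(s_l,c^l)$, $l=0,1,\dots$, be the infinite run from $(s_0,ne_1)$. Consider a pattern in which $\sigma_k\le\delta$ for all $k$, where $\delta\ge0$. Applying (5.2) along an increasing lattice path gives

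$$p_{\pi(c)}(c)\le p_{(0,0)}(0)+(c_1+c_2)\delta\qquad(c\in\mathbf N^2).$$

The components of $c^l$ have sum at most $n+l$. Hence (5.3) gives

$$q_{s_l}(c^l)\le\tfrac12\big[q_{s_{l+1}}(c^{l+1})+p_{(0,0)}(0)+(n+l+1)\delta\big].$$

Iterate this, using the boundedness of the $q_s$ and the identity $\sum_{l\ge0}2^{-l-1}(n+l+1)=n+2$. We obtain $\tau_n(0)\le(n+2)\delta$.

Now take an arbitrary pattern, and let $\mathfrak m$ be a translation-invariant mean on the bounded functions on $\mathbf Z^2$. Apply the preceding estimate after subtracting from each function its mean. Since $\sup\sigma_k-\mathfrak m(\sigma_k)\ge0$ for every $k$, the result is

$$\tau_n(0)-\mathfrak m(\tau_n)\le(n+2)\sum_k[\sup\sigma_k-\mathfrak m(\sigma_k)].$$

By invariance, $\mathfrak m(\tau_n)-(n+2)\sum_k\mathfrak m(\sigma_k)=\mathfrak m(\rho_n)\le\sup\rho_n$. Thus every pattern satisfies

$$\tau_n(0)\le\sup\rho_n+(n+2)\sum_k\sup\sigma_k.\tag{5.5}$$

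Replace the symbols by functions that are Lipschitzian near $0$. We may assume them to be globally Lipschitzian. Let $Z$ be the null set of points $z$ such that one of these functions fails to be differentiable at some $A_cz$. This set is invariant under every $A_c$. By [4, Theorem 2.5.1], each of our terms $\sigma$ satisfies

$$\sigma^\uparrow(0;y)=\limsup_{z\to0,\ z\notin Z}\partial_1\sigma(z),\tag{5.6}$$

where $\partial_1$ is the first partial derivative.

Choose $z_\nu\to0$ outside $Z$ with $\partial_1\tau_n(z_\nu)\to\tau_n^\uparrow(0;y)$. Along a diagonal subsequence, the limits $\lim_\nu\partial_1f(A_cz_\nu)$ exist for every symbol $f$ and every $c$. They form a pattern.

Since $\partial_1(f\circ A_d)=(\partial_1f)\circ A_d$, the value of a term $\sigma$ at $c$ in this pattern is $\lim_\nu\partial_1\sigma(A_cz_\nu)$. By (5.6) this is at most $\sigma^\uparrow(0;y)$. Also $\tau_n(0)=\tau_n^\uparrow(0;y)$. Hence (5.5) implies (5.4).

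*Proof of* (b). Let $(s_l,c^l)$, $0\le l\le T$, be the halting run. Its configurations are distinct. Fix $\varepsilon>0$, and choose a finitely supported function $a\ge0$ on $\mathbf Z^2$ that equals $2^T$ at every $c^l$ and changes by at most $\varepsilon$ between neighbouring points. Define

$$q_{s_l}(c^l)=2^l,\qquad q_s(c)=0\ \text{ otherwise};$$

$$p_\pi(c)=0\ \text{ if }c\in\mathbf N^2\text{ and }\pi=\pi(c),\qquad p_\pi(c)=a(c)\ \text{ otherwise}.$$

Then $\tau_n(0)=1$.

A term (5.2) vanishes at $c$ if $c\in\mathbf N^2$ and $\pi=\pi(c)$. Otherwise it is at most $a(c+e_j)-a(c)\le\varepsilon$.

A term (5.3) is non-positive at $c$ unless $(s,c)=(s_l,c^l)$ for some $l<T$. In that case it equals $0$ if $\pi=\pi(c)$, and otherwise it is at most $2^{l+1}-2^T\le0$. Thus $\sigma_k\le\varepsilon$ for every $k$.

The function $g=\tau_n-(n+2)\sum\sigma_k$ has finite support. Put

$$w(c)=\frac1N\sum_{l=1}^N\sum_{j=0}^{l-1}g(c+je_1).$$

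Then $\rho_n(c)=N^{-1}\sum_{l=1}^Ng(c+le_1)$, which is at most $\varepsilon$ everywhere when $N$ is large.

It remains to realize this finitely supported pattern. For $0<\kappa<1$, the piecewise linear function

$$\chi(\xi,\eta)=\max\{0,\ \min\{\xi,\eta\}-\kappa\eta\}$$

has $\partial_1\chi=1$ on the sector $\kappa\eta<\xi<\eta$, and $\partial_1\chi=0$ almost everywhere else. Replace each symbol $f$ by

$$\sum_cf(c)\,\chi\circ A_{-c}.$$

Composition with $A_d$ translates the coefficients by $d$. Each term $\sigma$ therefore becomes $\sum_c\sigma(c)\,\chi\circ A_{-c}$.

The numbers $2^{c_1}3^{c_2}$ are distinct. So if $\kappa$ is close enough to $1$, the finitely many sectors that occur are disjoint, and (5.6) gives $\sigma^\uparrow(0;y)=\sup_c\sigma(c)$. The left side of (5.4) is then at least $1$, and the right side is at most $(1+(n+2)r)\varepsilon$. For small $\varepsilon$ the rule fails. ∎

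**COROLLARY 1.** *Let $\mathcal F$ be any class of functions on $\mathbf R^2$ that are Lipschitzian near $0$, and suppose that it contains the piecewise linear functions. Then the set of rules valid for $\mathcal F$ is not recursively enumerable. Hence every effectively axiomatized theory that proves only valid rules leaves some valid $R_n$ unproved.*

*Proof.* The rule $R_n$ is valid for $\mathcal F$ exactly when $n\notin W$, and the complement of $W$ is not recursively enumerable. ∎

This applies, for example, to Zermelo–Fraenkel set theory, assuming that the rules it proves are true. The obstruction does not depend on subtraction. The two operations of [11] are enough.

**COROLLARY 2.** *Corollary* 1 *remains true, with modified $R_n$, if all coefficients in the terms are required to be positive integers.*

*Proof.* Adjoin a symbol $\tilde f$ for each symbol $f$. Let $\tilde\sigma$ be the result of replacing every $-f\circ A$ in a term $\sigma$ by $\tilde f\circ A$. Then $\tilde\sigma-\sigma$ is a sum of expressions $(f+\tilde f)\circ A$. Replace a rule (5.1) by

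$$\tilde\tau^\uparrow(0;y)\le(\tilde\tau-\tau)^\uparrow(0;y)+\sum_k\big[\tilde\sigma_k^\uparrow(0;y_k)+(\tilde\sigma_k-\sigma_k)^\uparrow(0;-y_k)\big].$$

For Lipschitzian functions, this follows from (5.1), (1.1), and the identity $(-g)^\uparrow(0;y)=g^\uparrow(0;-y)$. It reduces to (5.1) when $\tilde f=-f$. So both parts of Theorem 3 carry over. ∎

**REMARK.** For regular Lipschitzian functions and positive coefficients, the situation is quite different. The equalities in [11, Theorems 2 and 3] turn (5.1) into a linear inequality between finitely many values of arbitrary sublinear functions. Its validity can then be decided by linear programming.

On the other hand, passing to the limiting subgradients of [9, 13] does not remove the obstruction. For Lipschitzian functions on $\mathbf R^2$, these sets have the same support functions as Clarke's.

## 6. Application to minimization

Theorem 2 strengthens the optimality condition of [11, Theorem 6] in normed spaces. One set of multipliers can be chosen to serve for the problem and for all the problems obtained by dropping constraints.

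**THEOREM 4.** *Let $E$ be normed, and let $f$ have a local minimum at $x$ relative to $C_1\cap\dots\cap C_p$. Suppose that $f,\psi_{C_1},\dots,\psi_{C_p}$, in some order, satisfy* (H). *For $I\subset\{1,\dots,p\}$ write $C_I=\bigcap_{i\in I}C_i$, with $C_\emptyset=E$. Then there exist $z_0,\dots,z_p\in E^*$ with sum zero such that*

$$z_0\in\partial(f+\psi_{C_I})(x)\ \textit{ for every }I,\qquad z_i\in N_{C_I}(x)\ \textit{ whenever }i\in I.$$

*Proof.* The function $f+\sum\psi_{C_i}$ has a local minimum at $x$, so $0$ is one of its subgradients there. Split $0$ by Theorem 2. For $\varepsilon>0$, (4.3) gives

$$z_0+\varepsilon\sum_{i\in I}z_i\in\partial(f+\psi_{C_I})(x).$$

Letting $\varepsilon\downarrow0$ proves the first assertion. The second follows as in Corollary 3 of Theorem 2. ∎

The classical condition retains only $I=\emptyset$ for $z_0$ and $I=\{i\}$ for $z_i$.
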